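# The Generalized Distributive Law and Local Free Energy Minima for Generic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece [1] identified the fixed points of the generalized distributive law (GDL) on a junction graph with the stationary points of a Bethe-Kikuchi free energy. They conjectured that when the algorithm converges, its limit is a local minimum. This fails for certain symmetric kernels. We prove that for almost all kernels, a convergent run from the usual all-ones messages ends at a *strict* local minimum in three settings: forward-backward sweeps on any junction graph with positive kernels; parallel updates on any bipartite junction graph, with arbitrary hard constraints; and parallel updates with positive kernels when no variable occurs in more than two kernels. From almost every initial message, the same holds for parallel updates on any junction graph with arbitrary hard constraints. No stability of the limit is assumed. We also show that, for all nonnegative kernels, a linearly stable fixed point of the parallel GDL is a strict local minimum, even if some messages and beliefs are zero.

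## 1. Introduction.

This paper asks which stationary points of the Bethe-Kikuchi (BK) free energy the GDL can actually return. The main theorem of [1], which builds on work of Yedidia, Freeman, and Weiss (see [15]), says that fixed points and stationary points are the same thing. It does not distinguish minima from saddles, and saddles cannot in general be perturbed away: they can fill out whole surfaces as the kernels vary [12].

The closest earlier results are due to Heskes [4] and to Watanabe and Fukumizu [13]. Heskes showed that stable fixed points of belief propagation are local minima. Watanabe and Fukumizu showed that it is enough for the linearized parallel update to have no real eigenvalue $\ge 1$. Two gaps separate these results from the conjecture of [1]. First, the GDL starts from one particular point, and a run from that point can converge to an unstable saddle (Section 6). Second, both results concern positive kernels. With hard constraints, as in decoding, the limit may lie on the boundary of the set of beliefs, where the free energy is not differentiable. Results for positive kernels do not automatically extend to this case [5].

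We address both gaps. Theorem 1 (Section 4) extends the Watanabe-Fukumizu criterion to all nonnegative kernels on all junction graphs. Our main result (Theorem 3 and its Corollary, Section 6), supplemented by Theorem 5, says that for almost all kernels with a prescribed pattern of zeros, the GDL can converge only to a strict local minimum in the following cases.

| Junction graph | Kernels | Schedule | Initial messages |
|---|---|---|---|
| any | positive | any forward-backward sweep | all-ones |
| bipartite, e.g. any factor graph | nonnegative | parallel or flooding | all-ones |
| each variable in at most two kernels | positive | parallel | all-ones |
| any | nonnegative | parallel | almost all |

Here convergence means that the messages tend to a limit at which the beliefs are defined. For positive kernels this is equivalent to convergence of the beliefs. We do not claim that the GDL converges, and we leave open the combinations not in the table, notably parallel updates from all-ones messages on a general junction graph.

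The paper is arranged as follows. Section 2 fixes notation. In Section 3 we linearize the GDL at a fixed point that may contain zeros. In Section 4 we turn the linearization into a lower bound on the free energy that remains valid at the boundary. In Section 5 we show that marginal cases do not affect generic kernels. In Section 6 we trade a perturbation of the kernels for a perturbation of the initial messages, and deduce the main result.

## 2. Junction Graphs and the GDL.

Let $A=\mathbb Z/q$. A *junction graph* $\mathcal G=(V,E,L)$ is a finite simple graph whose vertices and edges are labelled by subsets of $[n]$. We require that $L(e)\subseteq L(u)\cap L(v)$ for $e=\{u,v\}$, and that for each $k\in[n]$ the vertices and edges whose labels contain $k$ form a tree. Put $X_v=A^{L(v)}$ and $X_e=A^{L(e)}$. The restriction of $x\in X_v$ to an incident edge $e=\{u,v\}$ is written $x_e$ or $x_{uv}$. Each edge gives two *arcs*, $d=(u,v)$ and $\bar d=(v,u)$.

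Each vertex carries a kernel $\alpha_v:X_v\to[0,\infty)$, and each arc carries a message $m_{uv}:X_e\to[0,\infty)$. To update $m_{vu}$, the GDL computes

$$\hat m_{vu}(a)=\sum_{x\in X_v:\;x_{uv}=a}\alpha_v(x)\prod_{w\in N(v)\setminus u}m_{wv}(x_{wv})\tag{2.1}$$

and scales the result to have sum 1. The beliefs are

$$b^m_v(x)=\frac{\alpha_v(x)}{Z_v}\prod_{w\in N(v)}m_{wv}(x_{wv}),\qquad b^m_e(a)=\frac{m_{uv}(a)m_{vu}(a)}{Z_e},\tag{2.2}$$

where $Z_v=Z_v(m)$ and $Z_e=Z_e(m)$ are the normalizing sums.

A *round* updates every message once. In the *parallel* schedule all updates are simultaneous. A *sweep* is determined by an ordering of $V$. First the vertices, in increasing order, send messages to their later neighbors (the *forward* messages). Then, in decreasing order, they send messages to their earlier neighbors (the *backward* messages). The newest values are always used. If $\mathcal G$ is bipartite and one side precedes the other, the sweep is called *flooding*.

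One round is a rational map $\Psi$ of the messages. A *fixed point* is a set of nonnegative messages fixed by $\Psi$, with all $Z_v,Z_e>0$. This notion does not depend on the schedule. The GDL *converges* from $m^0$ if the iterates $\Psi^t(m^0)$ are defined and tend to a limit with all $Z_v,Z_e>0$. By continuity the limit is then a fixed point.

A fixed point is *unstable* for a schedule if the Jacobian $\Psi'$ there has an eigenvalue of modulus greater than 1. Since $\Psi$ ignores the scale of each message, the nonzero eigenvalues do not depend on how messages are normalized.

Let $\mathbb L$ be the polytope of all families $b=\{b_v,b_e\}$ of probability distributions such that $b_v$ vanishes wherever $\alpha_v$ does, and $b_e$ is the marginal of $b_v$ for both ends $v$ of $e$. The beliefs of a fixed point lie in $\mathbb L$. The BK free energy is the continuous function

$$F(b)=\sum_v\sum_x b_v(x)\ln\frac{b_v(x)}{\alpha_v(x)}-\sum_e\sum_a b_e(a)\ln b_e(a),\tag{2.3}$$

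where terms of zero probability are omitted. Local minima are always taken relative to all of $\mathbb L$, boundary included. "Almost every" and "null" refer to Lebesgue measure.

**Lemma 1.** *(i) Suppose that functions $h_d:X_e\to\mathbb R$ are such that $h_{uv}+h_{vu}$ is constant for every edge, and $\sum_w h_{wv}$ is constant on $X_v$ for every vertex. Then each $h_d$ is constant.*

*(ii) If the kernels are positive, every fixed point is positive, and the GDL converges whenever its beliefs converge.*

**Proof:** (i) Expand each $h_d$ in the characters of $A^n$. Fix a nontrivial character, and a coordinate $k$ on which it depends. Its coefficients vanish off the tree of $k$, change sign when an arc is reversed, and sum to zero at each vertex. Removing leaves one at a time shows that they all vanish.

(ii) Let $\Lambda=\max_v(\max\alpha_v/\min\alpha_v)$. Call a message $c$-bounded in $k$ if $m(a)\le c\,m(a')$ whenever $a,a'$ differ only in coordinate $k$. If the inputs of (2.1) are $c_w$-bounded in $k$, the output is $\Lambda\prod_w c_w$-bounded in $k$. By induction from the leaves of the tree of $k$, all messages are $\Lambda^{|V|}$-bounded in $k$ from round $|V|$ on. Hence all fixed points, and all subsequential limits of a run, are positive. If the beliefs converge, any two subsequential limits have the same beliefs. Part (i), applied to the logarithm of their ratio, shows that they are equal. ▪

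## 3. The GDL Near a Fixed Point.

Let $m^*$ be a fixed point with beliefs $b^*$. Rescale the messages so that every $Z_e=1$, and then the kernels so that every $Z_v=1$. This changes $F$ only by a constant, and it gives $\hat m^*=m^*$.

Let $B_e$ be the support of $b_e^*$, and call the other elements of $X_e$ *rare*. A *slot* is a pair $i=(d,a)$ with $a\in X_e$, and its reverse is $\bar i=(\bar d,a)$. The slots index the entries $m_i=m_d(a)$, and they fall into four classes:

$$\begin{aligned}B&:\ m^*_i>0,\ m^*_{\bar i}>0, &\qquad P&:\ m^*_i>0,\ m^*_{\bar i}=0,\\ O&:\ m^*_i=0,\ m^*_{\bar i}=0, & \bar P&:\ m^*_i=0,\ m^*_{\bar i}>0.\end{aligned}$$

If the arcs of $i$ and $j$ both enter $v$, let $R_{ij}=\partial^2Z_v/\partial m_i\partial m_j$, evaluated at $m^*$. Otherwise let $R_{ij}=0$. The matrix $R$ is symmetric and nonnegative. Since $\hat m_{\bar i}=\partial Z_v/\partial m_i$, we have $\partial\hat m_{\bar i}/\partial m_j=R_{ij}$. The right side of (2.1) is multilinear with nonnegative coefficients, so $m^*_{\bar i}\ge R_{ij}m^*_j$. Thus

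$$R_{ij}>0\ \text{ and }\ m^*_j>0\quad\Longrightarrow\quad m^*_{\bar i}>0.\tag{3.1}$$

Suppose that $\partial\hat m_i/\partial m_j=R_{\bar ij}$ is nonzero. By (3.1) and the symmetry of $R$, $m_j^*>0$ implies $m_i^*>0$, and $m^*_{\bar j}=0$ implies $m^*_{\bar i}=0$. So, to first order, $P$ influences only $P$, $B$ influences only $B\cup P$, and $O$ influences only $O\cup P$.

Normalize nearby messages by $\sum_{a\in B_e}m_d(a)m^*_{\bar d}(a)=1$, and let $T$ be the Jacobian of the parallel round in these coordinates. To first order, the normalization reads only $B$ and alters only $B\cup P$. Hence $T$ is block triangular in the order $\bar P,O,B,P$. Two of its diagonal blocks are the nonnegative matrices

$$T_O=(R_{\bar ij})_{i,j\in O},\qquad T_P=(R_{\bar ij})_{i,j\in P}.$$

To describe the block $T_B$, write a perturbation of $m^*_d$ on $B_e$ as $m^*_dh_d$. Let $\mathbb E_v$ and $\mathbb E_e$ denote expectation under $b_v^*$ and $b_e^*$. The normalization says that $\mathbb E_eh_d=0$. These families $h$ form a space $\mathcal H$ of dimension $2\nu$, where $\nu=\sum_e(|B_e|-1)$. We give it the inner product $\langle h,h'\rangle=\sum_d\mathbb E_e[h_dh'_d]$. Differentiating (2.1) gives

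$$(T_Bh)_{vu}=\sum_{w\in N(v)\setminus u}\mathbb E_v[h_{wv}\mid x_{uv}].\tag{3.2}$$

Put $h_v=\sum_wh_{wv}$, $h_e=h_{uv}+h_{vu}$, and $(Jh)_d=h_{\bar d}$. The operator $J$ is self-adjoint, with $\nu$ eigenvalues $+1$ and $\nu$ eigenvalues $-1$. Define

$$C=I+JT_B,\qquad Q=J(I-T_B)=I+J-C.$$

By (3.2), $(Ch)_{uv}=\mathbb E_v[h_v\mid x_{uv}]$, and so $\langle h',Ch\rangle=\sum_v\mathbb E_v[h'_vh_v]$. Therefore $C$ and $Q$ are self-adjoint, and

$$\langle h,Qh\rangle=\sum_e\mathbb E_e[h_e^2]-\sum_v\mathbb E_v[h_v^2].\tag{3.3}$$

With hard constraints, a continuum of fixed points can share the same beliefs, so we cannot expect $Q$ to be invertible. Instead we call $m^*$ *nondegenerate* if every $h\in\ker Q$ has $h_e=0$ for all $e$. In that case $(I+J)h=0$, and hence $Ch=0$, for all $h\in\ker Q$.

The deformation in the next proof follows an idea of [13]. The additional work concerns $\ker Q$ and sweeps. We write $\rho$ for spectral radius.

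**Lemma 2.** *Let $m^*$ be nondegenerate. Suppose either that $T$ has no real eigenvalue greater than 1, or that the kernels are positive and the Jacobian of some sweep has no such eigenvalue. Then $Q$ has at least $\nu$ positive eigenvalues, and $\rho(T_O)\le1$.*

**Proof:** Consider the first case. By the Perron-Frobenius theorem, $\rho(T_O)$ is an eigenvalue of $T_O$ when $O$ is nonempty, so it is at most 1. For $0\le\tau<1$ the operator

$$Q_\tau=J(I-\tau T_B)=Q+(1-\tau)(C-I)$$

is self-adjoint and invertible. Like $Q_0=J$, it therefore has exactly $\nu$ negative eigenvalues.

Let $W_-$ be the span of the eigenvectors of $Q$ with negative eigenvalues. For $h\in\ker Q$ we have $Q_\tau h=-(1-\tau)h$, which is orthogonal to $W_-$. So for $\tau$ near 1, $Q_\tau$ is negative definite on $W_-\oplus\ker Q$. This space thus has dimension at most $\nu$, as required.

In the second case all slots are in $B$, by Lemma 1(ii). If $h\in\ker Q$, then all $h_e$ vanish, and so do all $h_v$ by (3.3). Thus $h=0$ by Lemma 1(i).

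In a sweep, the update of $m_{vu}$ uses the previous round's value of $m_{wv}$ exactly when $u$ and $w$ are both later than $v$. Let $T^s$ consist of these "stale" terms of (3.2), and let $T^f=T-T^s$. The condition is symmetric in $u$ and $w$, so $JT^s$ and $JT^f$ are self-adjoint. Also $T^f$ is nilpotent, since it is strictly triangular in the order of updating. The Jacobian of the sweep is

$$M=(I-T^f)^{-1}T^s.\tag{3.4}$$

Now follow first the path $J(I-\tau T^f)$, and then the path

$$J(I-T^f-\tau T^s)=J(I-T^f)(I-\tau M),$$

each for $0\le\tau\le1$. This joins $J$ to $Q$ through invertible self-adjoint operators. So $Q$ has $\nu$ positive eigenvalues. ▪

## 4. The Bethe-Kikuchi Free Energy Near a Fixed Point.

At a boundary point $F$ has no Taylor expansion. We therefore compare it with the function

$$\Phi(m)=\sum_v\ln Z_v(m)-\sum_e\ln Z_e(m),$$

versions of which are well known (see, e.g., [14]). This function is analytic near $m^*$ even if $m^*$ has zeros. We have $\Phi(m^*)=0$, and the derivatives $\partial\Phi/\partial m_i=\hat m_{\bar i}/Z_v-m_{\bar i}/Z_e$ all vanish at $m^*$.

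Suppose that $b\in\mathbb L$, and that $m\ge0$ has positive normalizers and satisfies $b^m_e=b_e$ for every edge. If $b_v(x)>0$, then $b_e(x_e)>0$ on each incident edge, and so $b^m_v(x)>0$. We may therefore use (2.2) to eliminate $\alpha_v$ from (2.3). The logarithms of the messages cancel, leaving

$$F(b)=\sum_vD(b_v\,\|\,b_v^m)-\Phi(m),\tag{4.1}$$

where $D$ is the Kullback-Leibler divergence. In particular $F(b^*)=0$. To bound $F(b)$ from below, it is enough to factor each $b_e$ into two messages in a way that makes $\Phi$ small. Let

$$r(b)=\sum_e b_e(X_e\setminus B_e)$$

be the total probability of the rare symbols.

**Lemma 3.** *Suppose that $Q$ has at least $\nu$ positive eigenvalues and that $\rho(T_O)\le1$. Then for every $s>0$, $b^*$ is a strict local minimum of $F+sr$.*

**Proof:** We first factor the beliefs on the sets $B_e$. Choose a $\nu$-dimensional subspace $W\subseteq\mathcal H$ and a constant $c>0$ such that $\langle h,Qh\rangle\ge c\|h\|^2$ on $W$. By (3.3), the map $h\mapsto\{h_e\}$ is injective on $W$.

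Send a small $h\in W$ to the family of distributions on the sets $B_e$ proportional to $b_e^*(1+h_{uv})(1+h_{vu})$. The target has dimension $\nu$, and the derivative at 0 is $h\mapsto\{b_e^*h_e\}$, so this map is a local diffeomorphism. Apply its inverse to the conditional distributions $b_e(\,\cdot\mid B_e)$. For every $b\in\mathbb L$ near $b^*$ we obtain $h\in W$ and constants $c_e$ with

$$b_e^*(1+h_{uv})(1+h_{vu})=c_eb_e\quad\text{on }B_e,$$

where $h\to0$ and $c_e\to1$ as $b\to b^*$.

Next we treat the rare symbols. Let $\eta=s/4$ and $\pi=((1+\eta)I-T_O)^{-1}\mathbf 1$. By the Neumann series $\pi$ is positive, and $T_O\pi\le(1+\eta)\pi$. That is,

$$\sum_{j\in O}R_{ij}\pi_j\le(1+\eta)\pi_{\bar i}\qquad(i\in O).\tag{4.2}$$

For a slot $i=(d,a)$ on the edge $e$, put $\beta_i=c_eb_e(a)$, and define

$$m_i=\begin{cases}m_i^*(1+h_d(a)),& i\in B,\\ m_i^*,& i\in P,\\ \beta_i/m^*_{\bar i},& i\in\bar P,\\ \sqrt{\beta_i\pi_i/\pi_{\bar i}},& i\in O.\end{cases}$$

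Then $m_im_{\bar i}=\beta_i$ for every slot, and $m\to m^*$ as $b\to b^*$. So (4.1) applies.

It remains to estimate $\Phi(m)$. Write $r=r(b)$, and let $m^*+y$ be the result of resetting the $\bar P$ entries of $m$ to zero. Those entries are $O(r)$, and the gradient of $\Phi$ vanishes at $m^*$. Hence $\Phi(m)=\Phi(m^*+y)+o(r)$ as $b\to b^*$.

The vector $y$ is supported on $B\cup O$, and $\sum_ay_d(a)m^*_{\bar d}(a)=0$ for every arc. So no $Z_v$ or $Z_e$ has a term linear in $y$, and

$$\Phi(m^*+y)=\tfrac12\sum_{i,j}R_{ij}y_iy_j-\tfrac12\sum_iy_iy_{\bar i}+O(\|h\|^3+r^{3/2}).\tag{4.3}$$

By (3.1), $R_{ij}=0$ for $i\in O$ and $j\in B$. The quadratic form in (4.3) therefore splits into a $B$ part and an $O$ part. The $B$ part is

$$\tfrac12\langle h,(C-I)h\rangle-\tfrac12\langle h,Jh\rangle=-\tfrac12\langle h,Qh\rangle\le-\tfrac c2\|h\|^2.$$

For the $O$ part, the inequality $2y_iy_j\le y_i^2\pi_j/\pi_i+y_j^2\pi_i/\pi_j$ and (4.2) give

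$$\sum_{i,j\in O}R_{ij}y_iy_j\le\sum_{i\in O}\frac{y_i^2}{\pi_i}\sum_{j\in O}R_{ij}\pi_j\le(1+\eta)\sum_{i\in O}\beta_i.$$

Since $y_iy_{\bar i}=\beta_i$ on $O$, the $O$ part is at most $\frac\eta2\sum_{i\in O}\beta_i$. This is at most $2\eta r$ once all $c_e\le2$.

Thus $\Phi(m)\le-\frac c4\|h\|^2+3\eta r$ for $b$ near $b^*$, and (4.1) yields

$$F(b)+sr(b)\ \ge\ \sum_vD(b_v\,\|\,b^m_v)+\tfrac c4\|h\|^2+\tfrac s4\,r(b).$$

If the right side is zero, then $h=0$ and $r=0$, so $m=m^*$. The vanishing of the divergences then gives $b=b^*$. ▪

When 1 is not an eigenvalue, the penalty $sr$ can be removed.

**Theorem 1.** *For any junction graph and any nonnegative kernels, let $m^*$ be a fixed point at which the Jacobian of the parallel round has no real eigenvalue $\ge1$. Then its beliefs are a strict local minimum of $F$ on $\mathbb L$.*

**Proof:** Here $Q$ is invertible, so Lemma 2 applies. Moreover $\rho(T_O)<1$, and $I-T_P$ is invertible.

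Multiply $\alpha_v(x)$ by $\exp(s/2)$ for each incident edge $e$ such that $x_e$ is rare. The new free energy is $F-sr$. We look for a solution of $\hat m=m$ for the new kernels that differs from $m^*$ only on $P$.

If $m_i^*=0$, every term of $\hat m_i$ still contains a zero factor. If $i\in B$, every nonzero term of $\hat m_i$ comes from an $x$ with $b_v^*(x)>0$. Such an $x$ has no rare symbols, so the term is unchanged. Only the equations indexed by $P$ remain. Their Jacobian at $s=0$ is $T_P-I$, so the implicit function theorem solves them for small $s>0$.

The resulting fixed point has the same zeros, the same beliefs, and the same $Q$. By continuity it still has $\rho(T_O)<1$. By Lemma 3, $b^*$ is a strict local minimum of $(F-sr)+sr=F$. ▪

For positive kernels on a factor graph, this is the criterion of [13]. At a codeword of a cycle code, $T_O$ is the weighted nonbacktracking matrix, whose connection with the Bethe entropy was found by Vontobel [10].

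## 5. Generic Kernels.

Convergence from typical initial messages will tell us only that no eigenvalue has modulus *greater* than 1. This is not enough for Theorem 1, and hard constraints can force 1 to be an eigenvalue. We now show that the weaker condition suffices for generic kernels.

We need to perturb the kernels only in a restricted way. Given *weights* $g=\{g_d:X_e\to\mathbb R\}$, define

$$\alpha^g_v(x)=\alpha_v(x)\exp\sum_{w\in N(v)}g_{wv}(x_{wv}).$$

The polytope $\mathbb L$ is unchanged, and the free energy becomes

$$F^g(b)=F(b)-\sum_e\sum_ab_e(a)\theta_e(a),\qquad\theta_e=g_{uv}+g_{vu}.\tag{5.1}$$

We use two standard facts. The first is parametric transversality [3]: if a smooth map $f(b,g)$ into a vector space is a submersion, then for almost every $g$, zero is a regular value of $f(\cdot,g)$. The second is that projections of Borel sets are Lebesgue measurable [6].

Note also that "$b$ is a strict local minimum of $F^g$" is a Borel condition on $(g,b)$. Indeed, for each $0<\delta<\epsilon$, the existence of $b'\in\mathbb L$ with $\delta\le|b'-b|\le\epsilon$ and $F^g(b')\le F^g(b)$ is a closed condition. The same is true when the parameter $g$ is replaced by kernels with fixed supports. Since limits of runs are Borel functions of the data, the exceptional sets to which we apply Fubini's theorem below are measurable.

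**Theorem 2.** *Fix a junction graph and nonnegative kernels $\alpha$. For almost every $g$, each fixed point of $\alpha^g$ that is not unstable for the parallel schedule has beliefs that are a strict local minimum of $F^g$. If $\alpha$ is positive, the same holds with any sweep in place of the parallel schedule.*

**Proof:** Partition $\mathbb L$ into finitely many relatively open faces $\mathcal F$, according to the supports of the beliefs. It suffices to treat fixed points whose beliefs lie in one such face. On $\mathcal F$ the function $F^g$ is smooth.

A tangent vector at $b\in\mathcal F$ has the form $\{b_v\psi_v,b_e\psi_e\}$. Here the functions $\psi_v,\psi_e$ are defined on the supports, have mean zero, and satisfy $\mathbb E_v[\psi_v\mid x_e]=\psi_e$, with expectations taken under $b$. The first two derivatives along $\mathcal F$ are

$$dF^g(\psi)=\sum_v\mathbb E_v\Big[\psi_v\ln\frac{b_v}{\alpha^g_v}\Big]-\sum_e\mathbb E_e[\psi_e\ln b_e],$$

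$$F''(\varphi,\psi)=\sum_v\mathbb E_v[\varphi_v\psi_v]-\sum_e\mathbb E_e[\varphi_e\psi_e].\tag{5.2}$$

Substituting (2.2) shows that the beliefs of a fixed point are a stationary point on their face.

*Step 1: nondegeneracy.* The map $(b,g)\mapsto dF^g$ is a submersion into the dual of the tangent space. To see this, suppose that $\psi$ is annihilated by the whole image of its derivative. Varying $g$ shows that every $\psi_e=0$. Varying $b$ then gives $0=F''(\psi,\psi)=\sum_v\mathbb E_v[\psi_v^2]$, so $\psi=0$.

Hence for all $g$ outside a null set $\mathcal N$, the form $F''$ is nonsingular at every stationary point of $F^g$ on $\mathcal F$. These points are then isolated, and so countable.

Let $g\notin\mathcal N$, take a fixed point with beliefs in $\mathcal F$, and let $h\in\ker Q$. The equation $Qh=0$ says that $\mathbb E_v[h_v\mid x_e]=h_e$, so $\{h_v,h_e\}$ defines a tangent vector. For every tangent vector $\psi$,

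$$\sum_v\mathbb E_v[h_v\psi_v]=\sum_d\mathbb E_e[h_d\psi_e]=\sum_e\mathbb E_e[h_e\psi_e].$$

Thus $\{h_v,h_e\}$ lies in the kernel of $F''$, and so it is zero. The fixed point is therefore nondegenerate.

*Step 2: removing the penalty.* The function $r$ depends only on $\mathcal F$. Let $\mathcal E$ be the set of $g\notin\mathcal N$ for which some stationary point $b\in\mathcal F$ is a strict local minimum of $F^g+sr$ for all $s>0$, but not of $F^g$. By Step 1 and Lemmas 2 and 3, the conclusion of the theorem holds on $\mathcal F$ for all $g\notin\mathcal N\cup\mathcal E$.

If there are no rare symbols, $\mathcal E$ is empty. Otherwise let $z$ be the weights equal to $1/2$ on rare symbols and to 0 elsewhere, so that $F^{g-sz}=F^g+sr$. Consider a line in direction $z$ through a point of $\mathcal E$. Since $r$ vanishes on $\mathcal F$, all weights on this line have the same countable set of stationary points in $\mathcal F$.

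A stationary point that witnesses $g\in\mathcal E$ is a strict local minimum of $F^{g-sz}$ for every $s>0$. It therefore cannot witness $g-sz\in\mathcal E$. So each stationary point accounts for at most one point of the line, and $\mathcal E$ meets the line in a countable set. By Fubini's theorem $\mathcal E$ is null. ▪

## 6. The Limits of the GDL.

Some kernels must be excluded, as the familiar ferromagnetic example shows (cf. [8]). On $K_{3,3}$, put a separate $\pm1$ variable on each edge, and give each vertex the kernel $1+\kappa(xy+yz+zx)$, where $1/2<\kappa<1$. Uniform messages are a fixed point, so the GDL converges at once. Take the tangent vector with $\psi_e=x_e$ and $\psi_v=(x+y+z)/(1+2\kappa)$. Then (5.2) gives $F''(\psi,\psi)=18/(1+2\kappa)-9<0$, so the limit is not a local minimum.

To show that such behavior is exceptional, we need an auxiliary lemma of a kind familiar in optimization [7, 9]. The theorems in those papers require an almost everywhere invertible Jacobian, which the GDL need not have, so we include a proof.

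**Lemma 4.** *For any kernels and either kind of schedule, the positive initial messages from which the GDL converges to an unstable fixed point form a null set.*

**Proof:** Let $p$ be an unstable fixed point. Split the space of message vectors into the invariant subspaces $S^+$ and $S^-$ of $\Psi'(p)$ belonging to eigenvalues of modulus $>1$ and $\le1$. Choose norms so that $\Psi'(p)$ stretches $S^+$ by at least $\kappa_2$ and $S^-$ by at most $\kappa_1$, where $1<\kappa_1<\kappa_2$. Use the maximum norm on the sum, and let $\mathcal C=\{\xi:|\xi^+|>|\xi^-|\}$.

Choose an open ball $U$ about $p$ on which $\|\Psi'-\Psi'(p)\|\le(\kappa_2-\kappa_1)/3$. Every average of Jacobians over $U$ maps $\mathcal C$ into itself, and stretches its vectors by at least a fixed factor greater than 1. Hence two orbits that remain in $U$ forever cannot differ by an element of $\mathcal C$.

Countably many such balls cover the unstable fixed points. So it suffices to show, for each $U$ and $t_0$, that

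$$Y=\{m:\Psi^t(m)\in U\text{ for all }t\ge t_0\}$$

is null.

The maximal rank of $(\Psi^t)'$ is nonincreasing in $t$, so it equals a constant $\ell$ for all $t\ge t_1$, say. Put $t=t_0+t_1$. Since $\Psi^t$ is rational, $(\Psi^t)'(m)$ has rank $\ell$ for almost all $m$. Let $m\in Y$ be such a point. The range of $(\Psi^t)'(m)$ lies in the range of $(\Psi^{t_1})'(\Psi^{t_0}(m))$, which has dimension at most $\ell$. So the two ranges are equal. The second one meets $\mathcal C$, because the orbit stays in $U$. Thus $(\Psi^t)'(m)\xi\in\mathcal C$ for some $\xi$.

Since $\mathcal C$ is open, any two distinct points near $m$ on a line parallel to $\xi$ have images under $\Psi^t$ that differ by an element of $\mathcal C$. They cannot both be in $Y$. By Fubini's theorem $Y$ is null near $m$, and a countable cover finishes the proof. ▪

Lemma 4 says nothing about any particular initial messages. To reach the all-ones messages we use the reparameterization view of belief propagation [11]. Suppose that $g$ and $g^0$ give the same $\theta$ in (5.1), and put $\omega_d=\exp(g_d-g^0_d)$. Then $\omega_d\omega_{\bar d}=1$. It follows from (2.1) and (2.2) that, up to normalization,

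$$m_d\longmapsto\omega_dm_d\tag{6.1}$$

carries runs for $\alpha^g$ to runs for $\alpha^{g^0}$. It preserves beliefs, convergence, and instability. It lets us move only one of the two messages on each edge freely, but a sweep reads only one of the two initial messages on each edge. This gives our main result.

**Theorem 3.** *Fix a junction graph $\mathcal G$, nonnegative kernels $\alpha$, and positive messages $m^0$, for example $m^0\equiv1$. For almost every $g$, in each of the following cases, if the GDL with kernels $\alpha^g$ converges, then its limit is not unstable, and the limiting beliefs are a strict local minimum of $F^g$ on $\mathbb L$.*

*(a) The kernels are positive, the schedule is any sweep, and the run starts at $m^0$.*

*(b) $\mathcal G$ is bipartite, the schedule is parallel or flooding, and the run starts at $m^0$.*

*(c) The schedule is parallel, and the run starts at positive messages outside a null set depending on $g$.*

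**Proof:** Part (c) follows from Lemma 4 and Theorem 2. For the other parts we claim that, for any nonnegative $\alpha$ and any sweep, the set of $g$ for which the run from $m^0$ converges to an unstable fixed point is null.

As linear coordinates for $g$, use $\theta$ together with the weights $g_d$ on backward arcs. Fix $\theta$, and let $g^0$ equal $\theta_e$ on forward arcs and 0 on backward arcs. By (6.1), the run for $\alpha^g$ from $m^0$ corresponds to a run for the fixed kernels $\alpha^{g^0}$, whose initial backward messages are $\exp(g_d)m_d^0$.

A sweep overwrites each forward message before reading it. So the null set given by Lemma 4 for $\alpha^{g^0}$ is the product of the set of all positive forward messages with a null set of backward messages. The map $g_d\mapsto\exp(g_d)m_d^0$ is a diffeomorphism onto the positive messages. Thus the exceptional backward weights form a null set for each $\theta$, and Fubini's theorem proves the claim. There are finitely many sweeps, so (a) follows from Theorem 2.

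For (b), note that on a bipartite graph with one side ordered first, forward messages depend only on backward messages, and conversely. After $t$ flooding rounds, the forward and backward messages are those of the parallel run at times $2t-1$ and $2t$, respectively. So if the parallel run converges, the flooding run converges to the same fixed point. By the claim, we may assume that this point is not unstable for flooding.

Suppose that $T$ has an eigenvalue $\lambda\ne0$, with an eigenvector whose forward and backward parts are $(y_1,y_2)$. Then $(y_1/\lambda,y_2)$ is an eigenvector of the flooding Jacobian with eigenvalue $\lambda^2$. Hence the limit is not unstable for the parallel schedule either, and Theorem 2 applies. ▪

**Corollary.** *Fix the supports of the kernels. For almost all kernels with these supports, the conclusions of Theorem 3 hold with $g=0$ in cases (a), (b), and (c).*

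**Proof:** Use the logarithms of the nonzero kernel entries as coordinates, and let $\mathcal B$ be the set of kernels for which a conclusion fails. For each $\alpha$, the set $\{g:\alpha^g\in\mathcal B\}$ is null. By Fubini's theorem there is a $g$ for which $\{\alpha:\alpha^g\in\mathcal B\}$ is null. This set is a translate of $\mathcal B$. ▪

We close with two supplements for positive kernels.

**Theorem 4.** *On any junction graph, for almost all positive kernels, no fixed point has an eigenvalue of modulus 1 for the parallel schedule or for any sweep. Consequently, for almost all positive kernels, the convergent runs in the Corollary converge geometrically.*

**Proof:** Let $\mathbb L^\circ$ be the set of positive points of $\mathbb L$. Let $M$ denote $T$ for the parallel schedule, or the matrix (3.4) for a sweep. Formula (3.2) defines $M$ for every $b\in\mathbb L^\circ$, as an operator on functions modulo constants that depends rationally on $b$. If $M$ has an eigenvalue $\lambda$ of modulus 1, then $\lambda\bar\lambda=1$, and so $\Delta(b)=\det(I-M\otimes M)$ vanishes.

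At the uniform beliefs, conditioning on $x_e$ preserves each character that depends only on $L(e)$, and kills every other character. So $T$, $T^f$, and $T^s$ move the coefficients of a nontrivial character along nonbacktracking walks in a forest. All sufficiently long products of these operators vanish. Thus $M$ is nilpotent and $\Delta=1$. It follows that the zero set of $\Delta$ is null in $\mathbb L^\circ$.

By Lemma 1(i), the $\nu=\sum_e(|X_e|-1)$ consistency conditions on the distributions $b_v$ are independent. So $\mathbb L^\circ$ has dimension $\sum_v(|X_v|-1)-\nu$.

Kernels having a fixed point with beliefs $b$ can be written $\alpha_v=c_vb_v/\prod_wm_{wv}$. Here $c_v>0$, one message on each edge is a positive probability vector, and the other is $b_e$ divided by it. This defines a smooth map into the space of kernels from a manifold of dimension $\dim\mathbb L^\circ+\nu+|V|=\sum_v|X_v|$. The two dimensions agree, so the map takes the null set $\{\Delta=0\}$ to a null set.

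Outside this set, a limit that is not unstable has spectral radius less than 1, which gives geometric convergence. ▪

The last result uses the linear gauge transformations of Chertkov and Chernyak [2], which can move both messages on an edge independently.

**Theorem 5.** *Suppose that each variable belongs to at most two vertex labels. For almost all positive kernels, if the parallel GDL converges from the all-ones messages, then it converges geometrically, and the limiting beliefs are a strict local minimum of $F$.*

**Proof:** By Theorems 1 and 4, it suffices to show that the positive kernels for which this run converges to an unstable fixed point form a null set. Let $\mathcal B$ be any compact set of such kernels. We show that $\mathcal B$ is null.

By Lemma 4 and Fubini's theorem, there are messages $m^0$ arbitrarily near all-ones such that only a null set of positive kernels have a run from $m^0$ converging to an unstable fixed point. For each edge choose an arc $d$, and write $p=m_d^0$ and $p'=m^0_{\bar d}$. With $pp'$ denoting the entrywise product, set

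$$z=\frac{\mathbf 1}{|X_e|}-\frac{pp'}{p^{\mathsf T}p'},\qquad G_d=\operatorname{diag}(p)(I+\mathbf 1z^{\mathsf T}),\qquad G_{\bar d}=(G_d^{\mathsf T})^{-1}.$$

Since $z^{\mathsf T}\mathbf 1=0$, the matrix $G_d$ is invertible and $G_d\mathbf 1=p$. Also $G_d^{\mathsf T}p'=(p^{\mathsf T}p'/|X_e|)\mathbf 1$, so $G_{\bar d}\mathbf 1$ is a positive multiple of $p'$. All these matrices tend to $I$ as $m^0$ tends to all-ones.

The edges at a vertex $v$ have disjoint labels. We may therefore define $\alpha_v^G$ by applying $G_{wv}^{\mathsf T}$ to $\alpha_v$ in the variable $x_{wv}$, for each $w\in N(v)$. By (2.1), the substitution $m_d\mapsto G_dm_d$ carries the run for $\alpha^G$ from all-ones to the run for $\alpha$ from $m^0$, up to scale. When both families of kernels are positive, it preserves convergence and instability.

For $m^0$ near enough to all-ones, the preimage of $\mathcal B$ under the linear isomorphism $\alpha\mapsto\alpha^G$ consists of positive kernels. By the choice of $m^0$ this preimage is null, and hence so is $\mathcal B$. ▪
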